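# Heavy-Tailed Confidence Bounds and the Optimal Gap-Dependent Regret of Contextual Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial monitoring (PM) models sequential decisions whose losses are seen only through indirect feedback. In linear contextual PM, the outcome distribution is a linear function of a $d$-dimensional context, and contexts may react to the past. We determine, for every finite game and up to logarithmic factors, the optimal regret over $T$ rounds when the best action always leads by a gap $\gamma$. On easy games that require exploration it is
$$\min\{\sqrt{dT},\ (d^2T/\gamma)^{1/3},\ d^2/\gamma\},$$
and on hard games it is
$$\min\{d^{1/3}T^{2/3},\ (d^2T)^{1/3}/\gamma,\ d^2/\gamma^2\}.$$
The middle terms describe a phase that, to our knowledge, is new even for two-armed linear contextual bandits. The rates are attained, without knowing $\gamma$, by an elimination strategy whose confidence widths are random and have power-law tails. It relies on a new forecaster whose standardized errors satisfy a fourth-moment bound on adaptively collected data. The lower bounds apply to all strategies and work by hiding the true parameter among posterior samples.

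## 1 Introduction

In partial monitoring (Bartók et al., 2014), an agent repeatedly chooses an action against a hidden outcome. The pair determines a loss, which stays hidden, and a feedback symbol, which is shown. Bandits, apple tasting and label-efficient prediction are special cases. Apart from trivial and intractable games, a game is either *easy*, with minimax regret of order $\sqrt T$, or *hard*, with minimax regret of order $T^{2/3}$.

In *contextual* PM, the outcome distribution depends on observed side information. The strategy `CBPside` (Bartók and Szepesvári, 2012) eliminates actions using confidence bounds around a regression estimate. Heuillet et al. (2024) extend it to hard games. Following Vaswani et al. (2020), they also replace its confidence multiplier, of order $\sqrt{d\log t}$, by a random one that is usually much smaller. Their experiments show large gains, but their bounds are the same with and without randomization. They leave tighter bounds and contextual lower bounds open.

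The large multiplier has a reason. On adaptively collected data, valid confidence intervals must be inflated by about $\sqrt d$ (Lattimore, 2023), and so must the posterior of Thompson sampling (Hamidi and Bayati, 2020). Existing strategies respond in one of two ways.

The first is to pay for the inflation. Under a gap $\gamma$, this gives regret $\tilde O(d^2/\gamma)$ in bandits (Abbasi-Yadkori et al., 2011) and $\tilde O(d^2/\gamma^2)$ label queries in selective sampling (Dekel et al., 2012).

The second is to drop confidence bounds and explore at random around an online regression estimate (Foster and Rakhlin, 2020; Foster et al., 2021a). Balagopalan et al. (2026) make this approach efficient for PM. With the estimation cost $\tilde O(d)$ of a linear model, it gives $\tilde O(\sqrt{dT})$ on easy games and $\tilde O(d^{1/3}T^{2/3})$ on hard games, but it does not profit from a gap.

In bandit-type settings, the two kinds of guarantee can be combined (Foster et al., 2021b; Sekhari et al., 2023). This leads to our question:

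***Can randomized confidence bounds beat both guarantees, and what is the best regret any strategy can achieve?***

**Contributions.**

1. We determine the optimal gap-dependent regret of every easy and hard game (Table 1). Easy games split into two classes, which we call transparent and opaque.
2. We give a randomized elimination strategy, `HeavyCBP`, that is optimal for all gaps at once. It improves on the better of the two earlier guarantees by a factor of up to $d^{1/3}$ on opaque games and $d^{1/2}$ on hard games.
3. We prove matching lower bounds for all strategies. In particular, the factor $d^2$ in logarithmic regret bounds is unavoidable at long horizons, even with two actions.
4. We show that, with the usual ridge estimate as center, no distribution of the multiplier beats the better of the earlier guarantees.

| Class | Example | Optimal regret, up to logarithms |
|---|---|---|
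| Easy, transparent | full information | $\min\{\sqrt{dT},\ d/\gamma\}$ |
| Easy, opaque | bandits, Apple Tasting | $\min\{\sqrt{dT},\ (d^2T/\gamma)^{1/3},\ d^2/\gamma\}$ |
| Hard | Label Efficient | $\min\{d^{1/3}T^{2/3},\ (d^2T)^{1/3}/\gamma,\ d^2/\gamma^2\}$ |

*Table 1: The rates established by Theorems 3.2 and 4.1.*

## 2 Preliminaries on Partial Monitoring

A game has $N$ actions, $M$ outcomes, a loss matrix $\mathbf L\in[0,1]^{N\times M}$ with rows $L_a$, and a feedback matrix $\mathbf H$. The outcome simplex is $\Delta_M$. We assume $2\le d\le T$ and set $\Lambda=\log(2T)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the game.

### 2.1 Linear contextual partial monitoring games

An *environment* consists of an unknown $\theta\in[-2,2]^{M\times d}$ and a rule for choosing contexts. The rule may be randomized and may depend on $\theta$ and on past contexts, actions and feedback. It must ensure $\|x_t\|_2\le1$ and $p_t:=\theta x_t\in\Delta_M$.

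In round $t$, the agent sees $x_t$ and plays $I_t$. An outcome $J_t\sim p_t$ is then drawn, and the agent observes $\mathbf H[I_t,J_t]$. The agent knows the game, $d$ and $T$. Let
$$\delta_{ij}(p)=(L_i-L_j)p,\qquad \delta_a(p)=\max_b\delta_{ab}(p),\qquad R_T=\sum_{t=1}^T\delta_{I_t}(p_t).$$

**Gap.** A distribution $p$ *has gap $\gamma\ge0$* if there is an optimal action $i$ such that $\delta_a(p)\ge\gamma$ whenever $L_a\ne L_i$. An environment has gap $\gamma$ if every $p_t$ does, so gap $0$ is no restriction. We write $R^\star(d,T,\gamma)$ for the minimax value of $\mathbb E[R_T]$ over environments with gap $\gamma$.

**Other relevant settings.** When contexts are fixed in advance, sample splitting avoids the $\sqrt d$ inflation (Auer, 2002; Chu et al., 2011). Our upper bounds hold in that case too, but our lower bounds use adaptive contexts.

### 2.2 Structure of partial monitoring games

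**Definition 2.1** (Cells and neighbors, Bartók et al., 2014). The cell of action $a$ is $\mathcal C_a=\{p\in\Delta_M:\delta_a(p)=0\}$. Let $\mathcal P$ contain one action for each distinct cell of dimension $M-1$, and let $[i]=\{a:L_a=L_i\}$. Actions $i,j\in\mathcal P$ are neighbors, written $i\sim j$, if $\mathcal C_i\cap\mathcal C_j$ has dimension $M-2$. In that case $N^+_{ij}=\{a:\mathcal C_i\cap\mathcal C_j\subseteq\mathcal C_a\}$.

The cells of $\mathcal P$ cover $\Delta_M$. We assume $|\mathcal P|\ge2$, since otherwise one action has zero regret.

**Definition 2.2** (Observers, Bartók et al., 2014). The signal matrix $S_a$ has one row for each symbol that $a$ can produce. That row indicates the outcomes producing the symbol. A set $V$ of actions *observes* $(i,j)$ if
$$(L_i-L_j)^\top=\sum_{a\in V}S_a^\top v_{ija}$$
for some observer vectors $v_{ija}$.

**Three classes of games.** A game is *easy* if $N^+_{ij}$ observes $(i,j)$ whenever $i\sim j$. It is *hard* if it is not easy but the set of all actions observes every pair in $\mathcal P$. All other games have linear regret.

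We call an easy game *transparent* if $[i]$ observes $(i,j)$ for every ordered pair $i\sim j$, and *opaque* otherwise. In a transparent game, playing an action or its duplicates reveals whether a neighbor is better.

To state the rates compactly, define:

| Class | $\Phi(g)$ | $\gamma_0$ |
|---|---|---|
| Transparent | $d/g$ | $(d/T)^{1/2}$ |
| Opaque | $\min\{(d^2T/g)^{1/3},\ d^2/g\}$ | $(d/T)^{1/2}$ |
| Hard | $\min\{(d^2T)^{1/3}/g,\ d^2/g^2\}$ | $(d/T)^{1/3}$ |

In each case $\Phi(\gamma_0)=\gamma_0T$, and the rate in Table 1 equals $\Phi(\max\{\gamma,\gamma_0\})$.

## 3 Towards heavy-tailed confidence bounds

### 3.1 A forecaster with four moments

For each action $a$, let
$$G_{a,t}=I+\sum_{s<t:\,I_s=a}x_sx_s^\top,\qquad w_{a,t}=\|x_t\|_{G_{a,t}^{-1}}\in(0,1].$$
Since $w^2\le2\log(1+w^2)$ on $[0,1]$, the matrix determinant lemma gives
$$\sum_{t:\,I_t=a}w_{a,t}^2\le2\log\det G_{a,T+1}\le2d\Lambda.\tag{1}$$

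Fix an action $a$ and one of its symbols, and drop the index $a$. Let $Y_t\in\{0,1\}$ indicate that $\mathbf H[a,J_t]$ is this symbol. Its conditional mean is $\pi_t=\langle\phi^\star,x_t\rangle$, where $\phi^\star$ is a row of $S_a\theta$ and $\|\phi^\star\|_2\le2M\sqrt d$.

The ridge estimate is $\hat\pi_t=x_t^\top G_t^{-1}\sum_{s<t:\,I_s=a}Y_sx_s$. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-\eta$, for all $t$,
$$|\hat\pi_t-\pi_t|\le\Big(\|\phi^\star\|_2+\tfrac12\sqrt{\log\det G_t+2\log(1/\eta)}\Big)w_t.$$
Set $B=2M\sqrt d+\sqrt{d\Lambda+2\log(NMT)}$. Let $\mathcal E_t$ be the event that $|\hat\pi_t-\pi_t|\le Bw_t$ for all actions and symbols. All the $\mathcal E_t$ hold together with probability at least $1-1/T$.

We want a center around which intervals with any multiplier $z\le B$ are rarely far from valid. We obtain it by combining experts that guess their own mistakes, an idea of Ben-David et al. (2009), with defensive forecasting (Vovk et al., 2005).

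**Experts.** Let $\mathcal Z$ be the set of powers of two in $[1,B]$. An expert is a pair $f=(z,k)$ with $z\in\mathcal Z$ and $k\in\mathbb Z^T$. It starts from $\phi_1=0$. In round $t$ it forms the corrected vector
$$\phi'_t=\phi_t+k_tz\,G_t^{-1}x_t/w_t.$$
It announces the interval $\mathcal J^f_t$ with endpoints $\langle\phi'_t,x_t\rangle\pm zw_t$, each clipped to $[0,1]$. If $I_t=a$, it takes a recursive least-squares step,
$$\phi_{t+1}=\phi'_t+G_{t+1}^{-1}x_t\big(Y_t-\langle\phi'_t,x_t\rangle\big).$$
Otherwise $\phi_{t+1}=\phi_t$.

**Aggregation.** The initial weights are $Q^f_1\propto(2T)^{-\|k\|_1}$, normalized to sum to one. For $y\in[0,1]$, let $b^f_t(y)=\operatorname{Proj}_{\mathcal J^f_t}(y)-y$. The function $y\mapsto\sum_fQ^f_tb^f_t(y)$ is continuous, nonnegative at $0$ and nonpositive at $1$. Let $y_t$ be its smallest zero. If $I_t=a$, update
$$Q^f_{t+1}=Q^f_t\Big(1+\tfrac12b^f_t(y_t)(Y_t-y_t)\Big),$$
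and otherwise leave the weights unchanged. They remain positive and sum to one.

The forecast $\tilde\pi_t$ is the projection of $y_t$ onto $[\hat\pi_t-Bw_t,\hat\pi_t+Bw_t]$. Doing this for each symbol gives a vector $\tilde\pi_{a,t}$, with error $e_{a,t}=\|\tilde\pi_{a,t}-S_ap_t\|_\infty$.

**Theorem 3.1.** *In every environment, and however the actions are chosen,*
$$\mathbb E\sum_{t=1}^T\mathbf 1_{\mathcal E_t}\left(e_{I_t,t}^2+\frac{e_{I_t,t}^4}{w_{I_t,t}^2}\right)\lesssim d\Lambda^3.$$

The first term is the usual online regression guarantee. The second is new. It bounds the fourth moment of the standardized error $e/w$, weighted by $w^2$. For ridge regression, the standard bounds give only $\tilde O(d^2)$ for this term. The proof is in Appendix B.

### 3.2 Instantiating `HeavyCBP`

We omit the round index. Fix observer vectors supported on $[i]$, on $N^+_{ij}$, or on all actions, according to whether the game is transparent, opaque or hard. Set
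$$\tilde\delta_{ij}=\sum_av_{ija}^\top\tilde\pi_a.$$
Let $W\ge1$ bound all the sums $\sum_a\|v_{ija}\|_1$. Let $h\in(0,1]$ be the constant of Lemma A.1, and set $K=5W/h$.

The strategy uses a *leader*, a set $\mathcal A$ of challengers, and a statistic $g_a$ and scale $\bar w_a$ for each challenger.

**Opaque games.** For $i\in\mathcal P$, set $g_i=\max_{j\sim i}(\tilde\delta_{ij})_+$. The leader minimizes $g_i$. Let $\mathcal A=\bigcup_{i\sim j}N^+_{ij}$ and $\bar w_a=w_a$. By Lemma A.1, each $a\in\mathcal A\setminus\mathcal P$ satisfies $L_a=(1-\lambda)L_i+\lambda L_j$ for some $i\sim j$ and $\lambda\in[0,1]$. Set $g_a=(1-\lambda)g_i+\lambda g_j$.

**Hard games.** Fix $i_0\in\mathcal P$. The leader minimizes $\tilde\delta_{ii_0}$ over $i\in\mathcal P$. Let $\tilde\gamma$ be the difference between the two smallest of these values. All actions are challengers, with $g_a=\max\{\tilde\gamma,\gamma_0\}$ and $\bar w_a=\max_bw_b$.

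**Randomization procedure.** Let $\psi(g)=g^3\Phi(g)/d$, an increasing bijection of $[0,\infty)$.

> **Algorithm 1: `HeavyCBP`.** In each round:
>
> 1. Receive $x_t$. Compute the forecasts, the leader, and the pairs $(g_a,\bar w_a)$.
> 2. Draw $a$ uniformly from $\mathcal A$ and $U$ uniformly from $(0,1)$.
> 3. Set the random width $c=\min\{2KB\bar w_a,\ \psi^{-1}(\bar w_a^2/U)\}$.
> 4. If $g_a\le c$, play $a$. We call this an *audit*. Otherwise play the leader.
> 5. Observe the feedback and update the forecasters.

Below the truncation level, $\mathbb P(c\ge g)=\min\{1,\bar w_a^2/\psi(g)\}$. In the middle phase, this tail decays as $g^{-8/3}$ on opaque games and as $g^{-2}$ on hard games.

**Transparent games.** These need no audits. Define $g_i$ as for opaque games. Draw $i\in\mathcal P$ with probability proportional to $g_i^{-2}$, or take an $i$ with $g_i=0$ if one exists. Then play a uniformly random action of $[i]$.

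**Regret analysis.** An error of size $\epsilon$ at width $w$ is audited with probability about $w^2/\psi(\epsilon)$. Theorem 3.1 then limits the number of rounds spoiled by such errors to $\tilde O(d\psi(\epsilon)/\epsilon^4)$. By (1), the number of audits with statistic above $\epsilon$ is $\tilde O(\sqrt{dT/\psi(\epsilon)})$. The function $\psi$ balances the costs of these two kinds of round. Appendix C gives the proof.

**Theorem 3.2.** *For every easy or hard game, every $\gamma\in[0,1]$ and every environment with gap $\gamma$, the strategy above satisfies*
$$\mathbb E[R_T]\lesssim\Lambda^3\,\Phi(\max\{\gamma,\gamma_0\}).$$

The strategy does not use $\gamma$.

## 4 Lower bounds

### 4.1 Arbitrary strategies

**Theorem 4.1.** *For every easy or hard game there are constants $c,C>0$ such that, if $0\le\gamma\le c$ and $T\ge Cd$, then*
$$R^\star(d,T,\gamma)\gtrsim\Phi(\max\{\gamma,\gamma_0\}).$$

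The construction uses a hidden vector $\xi\in\mathbb R^D$. Each context displays a vector $u$, and the optimal action changes when $u$ is aligned with $\xi$. The environment shows $D^2$ samples from the current posterior of $\xi$, and may secretly replace one of them by $\xi$ itself.

The agent cannot recognize this replacement by inspection, because $\xi$ is also distributed as a posterior sample. It must either test most of the displayed vectors or risk missing the true one. Testing all $D^2$ of them still barely moves the posterior mean. Repeating this on $d/D$ blocks of coordinates and optimizing $D$ gives the three phases. Appendix D gives the proof.

### 4.2 Ridge-centered strategies

In Apple Tasting, action 1 reveals nothing. Action 2 reveals the label $\mathbf L[2,J_t]-\mathbf L[1,J_t]\in\{\pm1\}$. Let $\hat\delta_t$ be the ridge estimate of its mean.

Call a strategy *ridge-centered* if it plays action 2 exactly when $\hat\delta_t\le Z_tw_{2,t}$, where the $Z_t$ are i.i.d. Their law may depend on $d$, $T$ and $\gamma$. When tuned for a fixed horizon, `CBPside`, its randomized version, LinUCB and linear Thompson sampling use rules of this form.

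**Proposition 4.2.** *There is an absolute constant $C$ such that the following holds for $0<\gamma\le1/2$, $d\ge C\log T$ and $T\ge Cd/\gamma^2$. Every ridge-centered strategy has expected regret $\gtrsim\min\{\sqrt{dT},d^2/\gamma\}$ in some environment with gap $\gamma$. If $Z_t$ is constant, the bound becomes $\min\{\gamma T,d^2/\gamma\}$.*

Reaching the middle phase therefore requires a change of center. The proof is in Appendix E.

## 5 Use-cases

**Bandits and Apple Tasting.** Both are opaque, since an action's own feedback can miss its loss difference with a neighbor. The middle phase covers $d/\gamma^2\ll T\ll d^4/\gamma^2$. At $T=d^3/\gamma^2$, both earlier guarantees equal $d^2/\gamma$, while the optimum is $d^{5/3}/\gamma$.

**Label-efficient prediction.** This game is hard. At $T=d^{5/2}/\gamma^3$, both earlier guarantees equal $d^2/\gamma^2$, while the optimum is $d^{3/2}/\gamma^2$. For $T\ge d^4/\gamma^3$, the worst-case sum of label queries and excess errors is at least of order $d^2/\gamma^2$.

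**Monitoring a deployed classifier.** The $\tau$-detection game of Heuillet et al. (2024), rescaled to $[0,1]$, is opaque. The second row of Table 1 therefore gives its optimal regret when the error probability is linear in the inputs and stays $\gamma$ away from $\tau$, and the inputs may react to earlier verifications.

## 6 Conclusion

We determined the gap-dependent regret of linear contextual PM up to logarithms, and showed that randomized confidence bounds attain it. The result is statistical. Our forecaster aggregates a countable family of experts, and we make no claim of computational efficiency. Whether the middle phase is attainable in polynomial time remains open, as does the sharp dependence on the game.

## A Geometry of partial monitoring games

These facts follow the standard arguments of Bartók et al. (2014). We prove them in the form needed here.

**Lemma A.1.**

*(a) If $i\sim j$ and $a\in N^+_{ij}$, then $L_a=(1-\lambda)L_i+\lambda L_j$ for some $\lambda\in[0,1]$.*

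*(b) There is $h\in(0,1]$ such that $\max_{j\sim i}\delta_{ij}(p)_+\ge h\,\delta_i(p)$ for all $i\in\mathcal P$ and $p\in\Delta_M$.*

*Proof.* (a) The linear span of $\mathcal C_i\cap\mathcal C_j$ is $\ker(L_j-L_i)$, and $L_a-L_i$ vanishes on it. Hence $L_a-L_i=\lambda(L_j-L_i)$. Evaluating in the interiors of $\mathcal C_i$ and $\mathcal C_j$ gives $0\le\lambda\le1$.

(b) A facet of $\mathcal C_i$ that is not in the boundary of $\Delta_M$ is covered by the other cells of $\mathcal P$. One of them meets it in dimension $M-2$. Therefore
$$\mathcal C_i=\{p\in\Delta_M:\delta_{ij}(p)\le0\text{ for all }j\sim i\}.$$
Choose interior points $c_i\in\mathcal C_i$ and $h\in(0,1]$ with $\delta_{ij}(c_i)\le-h$ whenever $j\sim i$. Put $g=\max_{j\sim i}\delta_{ij}(p)_+$. Then $(hp+gc_i)/(h+g)\in\mathcal C_i$. If $b$ is optimal at $p$, it follows that
$$0\ge(L_i-L_b)(hp+gc_i)\ge h\delta_i(p)-g.\qquad\square$$

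**Lemma A.2.** *There are neighbors $i\sim j$, a fully supported $p_0\in\Delta_M$, a vector $\nu$ with $\mathbf 1^\top\nu=0$ and $|\nu|\le p_0$ coordinatewise, and constants $\kappa,s_0\in(0,1/2]$ with the following properties. Write $p(s)=p_0+s\nu$, and call $a$ informative if $S_a\nu\ne0$. For $0<|s|\le s_0$:*

*(a) $p(s)$ has gap $\kappa|s|$. Action $i$ is optimal if $s>0$, and $j$ is optimal if $s<0$.*

*(b) If $s>0$, every informative action has regret at least $\kappa s$ in an opaque game, and at least $\kappa$ in a hard game.*

*Proof.* In an opaque game, choose $i\sim j$ such that $V=[i]$ does not observe $(i,j)$. In a hard game, do the same with $V=N^+_{ij}$. There is then $\nu\in\bigcap_{a\in V}\ker S_a$ with $(L_j-L_i)\nu>0$. The columns of $S_a$ sum to one, so $\mathbf 1^\top\nu=0$. In a transparent game, take any $i\sim j$ and $\nu=c_i-c_j$.

The hyperplane $\delta_{ij}=0$ crosses the interior of the simplex. We can thus choose a fully supported $p_0$ in the relative interior of $\mathcal C_i\cap\mathcal C_j$. Rescale $\nu$ so that $|\nu|\le p_0$.

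For $a\notin N^+_{ij}$, the function $\delta_a$ is affine, nonnegative and not identically zero on $\mathcal C_i\cap\mathcal C_j$. So it is bounded away from zero near $p_0$. For $a\in N^+_{ij}$, Lemma A.1(a) gives $\delta_{ai}(p(s))=\lambda s(L_j-L_i)\nu$. This proves (a) for small $\kappa$ and $s_0$. Part (b) follows because informative actions lie outside $V$. $\square$

## B Analysis of the forecaster

Fix an action $a$ and a symbol. All sums in this appendix run over the rounds with $I_t=a$.

**Lemma B.1.** *For each $z\in\mathcal Z$,*
$$\mathbb E\sum_t\big(|y_t-\pi_t|-2zw_t\big)_+^2\lesssim d\Lambda^2/z^2.$$

*Proof.* Define a random expert $f=(z,k)$ recursively. If $I_t\ne a$, set $k_t=0$. Otherwise, let $k_t$ be $(\pi_t-\langle\phi_t,x_t\rangle)/(zw_t)$ rounded toward zero. Then $k_t$ is determined before $Y_t$ is drawn, and $\pi_t\in\mathcal J^f_t$ whenever $I_t=a$.

*The expert makes few corrections.* Let $V_t=\|\phi_t-\phi^\star\|^2_{G_t}$. In a round with $I_t=a$,
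$$V'_t:=\|\phi'_t-\phi^\star\|^2_{G_t}=V_t-2k_tz\,\frac{\pi_t-\langle\phi_t,x_t\rangle}{w_t}+k_t^2z^2\le V_t-k_t^2z^2.$$
Put $r=\langle\phi'_t-\phi^\star,x_t\rangle$ and $\eta=Y_t-\pi_t$. Expanding the least-squares step gives
$$V_{t+1}=V'_t-r^2+2r\eta+(\eta-r)^2\frac{w_t^2}{1+w_t^2}.$$
The noise $\eta$ is conditionally centered with variance at most $1/4$. So the conditional mean of $V_{t+1}$ is at most $V_t-k_t^2z^2+w_t^2/4$. Summing and using (1),
$$z^2\,\mathbb E\|k\|_1\le z^2\,\mathbb E\sum_tk_t^2\le4M^2d+d\Lambda/2.\tag{2}$$

*The forecast follows the expert.* Write $b_t=b^f_t(y_t)$. Every expert has final weight at most one, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Hence, on every sample path,
$$\sum_t\Big(\tfrac12b_t(Y_t-y_t)-\tfrac14b_t^2\Big)\le\log\frac1{Q^f_1}\le\log|\mathcal Z|+2+\Lambda\|k\|_1.$$
The last step uses $\sum_{n\in\mathbb Z}(2T)^{-|n|}\le1+2/T$.

Since $\pi_t\in\mathcal J^f_t$, we have $b_t(\pi_t-y_t)\ge b_t^2$. Take expectations, and use (2) together with $z^2\le B^2\lesssim d\Lambda$:
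$$\mathbb E\sum_tb_t^2\lesssim\Lambda+d\Lambda^2/z^2\lesssim d\Lambda^2/z^2.$$
Finally, $\mathcal J^f_t$ has length at most $2zw_t$, so $|y_t-\pi_t|\le|b_t|+2zw_t$. $\square$

**Proof of Theorem 3.1.** Let $e=|\tilde\pi_t-\pi_t|$. On $\mathcal E_t$, the final projection ensures $e\le|y_t-\pi_t|$ and $e\le2Bw_t$.

If $e\le4w_t$, then $e^4/w_t^2\le256w_t^2$. Otherwise, some $z\in\mathcal Z$ satisfies $4z<e/w_t\le8z$. Then $e\le2(e-2zw_t)$, and
$$e^4/w_t^2\le64z^2e^2\le256z^2\big(|y_t-\pi_t|-2zw_t\big)_+^2.$$
Sum over rounds, actions, symbols and the $O(\Lambda)$ values of $z$, and apply Lemma B.1 and (1). This bounds the fourth-moment term. The other term follows from $e^2\le w_t^2+e^4/w_t^2$. $\square$

## C Regret analysis of `HeavyCBP`

Let $\mathbb P_t$ and $\mathbb E_t$ condition on the past and on $x_t$. Write $\delta_a=\delta_a(p_t)$ and $\gamma'=\max\{\gamma,\gamma_0\}$.

Two contributions to the regret can be set aside. Rounds where $\mathcal E_t$ fails contribute at most $1\le\Phi(\gamma')$ in expectation. Instantaneous regrets smaller than $\gamma'$ vanish if $\gamma\ge\gamma_0$, and otherwise sum to at most $\gamma_0T=\Phi(\gamma')$.

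### C.1 Counting faulty rounds and audits

Consider an opaque or hard game. Directly from the definitions:

- $\psi(g)/g^4$ is decreasing, so $\psi(Cg)\le C^4\psi(g)$ for $C\ge1$.
- $\psi(g)\ge g^2$ on $[\gamma_0,1]$.
- $\Phi(2g)\le2^{-1/3}\Phi(g)$.

Once drawn, challenger $a$ is audited with probability
$$q_a=\mathbf 1\{g_a\le2KB\bar w_a\}\min\{1,\bar w_a^2/\psi(g_a)\},$$
where $q_a=1$ if $g_a=0$. Call a round *$\epsilon$-faulty* if $\mathcal E_t$ holds and some $a\in\mathcal A$ has $e_a\ge\epsilon$ and $g_a\le Ke_a$.

**Lemma C.1.** *For every $\epsilon>0$, the expected number of $\epsilon$-faulty rounds is*
$$\lesssim d\Lambda^3\big(\epsilon^{-2}+\psi(\epsilon)\epsilon^{-4}\big).$$

*Proof.* Let $a$ witness a faulty round. Since $e_a\le2Bw_a$, the indicator in $q_a$ equals one. Therefore $\mathbb P_t(I_t=a)\ge N^{-1}\min\{1,w_a^2/\psi(Ke_a)\}$, and
$$1\le N\,\mathbb P_t(I_t=a)\Big(1+\frac{\psi(Ke_a)}{w_a^2}\Big)\le N\,\mathbb E_t\Big[\frac{e_{I_t}^2}{\epsilon^2}+\frac{K^4\psi(\epsilon)}{\epsilon^4}\cdot\frac{e_{I_t}^4}{w_{I_t}^2}\Big].$$
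Sum over faulty rounds and apply Theorem 3.1. $\square$

**Lemma C.2.** *For every $\epsilon>0$, the expected number of audits with $g_{I_t}\ge\epsilon$ is*
$$\lesssim\Lambda^2\min\Big\{\sqrt{dT/\psi(\epsilon)},\ d^2/\epsilon^2\Big\}.$$
*This is at most $\Lambda^2\Phi(\epsilon)/\epsilon$ in opaque games and at most $\Lambda^2\Phi(\epsilon)$ in hard games.*

*Proof.* Set
$$r_t=\frac1{|\mathcal A|}\sum_aq_a\mathbf 1\{g_a\ge\epsilon\},\qquad m_t=\frac1{|\mathcal A|}\sum_aq_a\bar w_a^2.$$
We have $m_t\le N\,\mathbb E_t[w_{I_t}^2]$. In opaque games this holds because $\bar w_a=w_a$. In hard games it holds because all $q_a$ are equal, so an audit plays the widest action with probability $1/N$. By (1), $\mathbb E\sum_tm_t\lesssim d\Lambda$.

Jensen's inequality gives $r_t^2\le m_t/\psi(\epsilon)$, and Cauchy–Schwarz yields the first term of the minimum. The indicator in $q_a$ gives $r_t\le(2KB/\epsilon)^2m_t$, which yields the second.

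For the last claim, use the first term when the first branch of $\Phi(\epsilon)$ attains the minimum, and the second term otherwise. $\square$

### C.2 Opaque games

An action that is far from optimal may have a large error and still never be audited. We first show that such errors do no harm. Define
$$e^\star=\max\{e_a:\ a\in\mathcal A,\ e_a\ge h\delta_a/(2W)\}.$$
The set is nonempty because it contains an optimal action.

**Lemma C.3.** *For all $a\in\mathcal A$,*
$$\tfrac h2\delta_a-We^\star\le g_a\le2\delta_a+We^\star.$$

*Proof.* By Lemma A.1(a), each $b\in N^+_{ij}$ has $e_b\le e^\star+\frac h{2W}\max\{\delta_i,\delta_j\}$. Hence
$$|\tilde\delta_{ij}-(\delta_i-\delta_j)|\le We^\star+\tfrac h2\max\{\delta_i,\delta_j\}.$$
This gives the upper bound for $i\in\mathcal P$. If $\delta_i>0$, Lemma A.1(b) supplies a neighbor $j$ with $\delta_i-\delta_j\ge h\delta_i$, which gives the lower bound. If $\delta_i=0$, the lower bound is trivial. The remaining challengers follow by taking convex combinations. $\square$

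The action attaining $e^\star$ has $g_a\le(4W/h+W)e^\star\le Ke^\star$. The leader's statistic is at most that of an optimal action in $\mathcal P$, so it is at most $We^\star$.

Suppose $\mathcal E_t$ holds and $\delta_{I_t}\ge\epsilon$, where $\epsilon\in[\gamma_0,1]$. There are two cases.

- If $e^\star\ge h\epsilon/(8W)$, the round is $h\epsilon/(8W)$-faulty.
- Otherwise $g_{I_t}\ge3h\epsilon/8>We^\star$. Then $I_t$ is not the leader, so the round is an audit with statistic at least $3h\epsilon/8$.

Lemmas C.1 and C.2 now give
$$\mathbb E\,\#\{t:\mathcal E_t\text{ holds},\ \delta_{I_t}\ge\epsilon\}\lesssim\Lambda^3\Phi(\epsilon)/\epsilon.$$
Multiply by $2\epsilon$ and sum over $\epsilon=2^n\gamma'\le1$. The terms decrease geometrically, so $\mathbb E[R_T]\lesssim\Lambda^3\Phi(\gamma')$.

### C.3 Hard games

Here let $e^\star=\max_ae_a$. Each $\tilde\delta_{ii_0}$ has error at most $We^\star$. The regret of a round is at most the leader's regret plus the indicator of an audit.

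**The leader.** Suppose $\mathcal E_t$ holds and the leader has regret at least $\epsilon\ge\gamma_0$. An optimal action in $\mathcal P$ is estimated to be worse than the leader by at least $\tilde\gamma$. Hence $\epsilon+\tilde\gamma\le2We^\star$, and so $g_a\le2We^\star$ for all $a$. The round is therefore $\epsilon/(2W)$-faulty. Lemma C.1 and the same geometric sum bound the leader's total regret by $O(\Lambda^3\Phi(\gamma'))$.

**The audits.** By Lemma C.2, audits with statistic at least $\gamma'/2$ number $O(\Lambda^2\Phi(\gamma'))$ in expectation.

A smaller statistic is possible only if $\gamma'=\gamma$ and $\tilde\gamma<\gamma/2$. The two smallest true losses in $\mathcal P$ differ by at least $\gamma$, so in that case $e^\star\ge\gamma/(4W)$. An audit plays an action attaining $e^\star$ with probability at least $1/N$. The expected number of these audits on $\mathcal E_t$ is thus at most
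$$N\Big(\frac{4W}\gamma\Big)^2\,\mathbb E\sum_t\mathbf 1_{\mathcal E_t}e_{I_t}^2\lesssim\frac{d\Lambda^3}{\gamma^2}\le\Lambda^3\Phi(\gamma),$$
where the last step uses $\gamma\ge\gamma_0$.

### C.4 Transparent games

Let $\bar e_i=\max_{a\in[i]}e_a$, and let $i^\star\in\mathcal P$ be optimal. The observer vectors for $(i,j)$ are supported on $[i]$. With Lemma A.1(b), this gives
$$h\delta_i\le g_i+W\bar e_i,\qquad g_{i^\star}\le W\bar e_{i^\star}.$$
For the randomly drawn $i$, either $g_i=0$ surely, or
$$\mathbb E_t[g_i^2]=|\mathcal P|\,\mathbb P_t(i=i^\star)\,g_{i^\star}^2\le NW^2\,\mathbb E_t[\bar e_i^2].$$
Also $\mathbb E_t[\bar e_i^2]\le N\,\mathbb E_t[e_{I_t}^2]$. By Theorem 3.1, $\mathbb E\sum_t\mathbf 1_{\mathcal E_t}\delta_{I_t}^2\lesssim d\Lambda^3$. Since $\delta\le\delta^2/\gamma'$ for $\delta\ge\gamma'$, the regret is $O(d\Lambda^3/\gamma')$. This completes the proof of Theorem 3.2. $\square$

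## D Proof of the lower bound

We use the notation of Lemma A.2. Fix $\epsilon\le\min\{s_0/9,2^{-11}\}$ and set $n_0=\lfloor2^{-20}\epsilon^{-2}\rfloor\ge4$. Let $\omega=\epsilon$ in easy games and $\omega=1$ in hard games.

### D.1 One block

A *block* has $D$ private coordinates and a hidden vector $\xi\in\mathbb R^D$ with $\|\xi\|\le2$. For $\|u\|\le2$, *showing $u$* means presenting the context whose shared first coordinate is $1/2$, whose private coordinates are $u/4$, and whose other coordinates vanish.

The first column of $\theta$ is $2p(\epsilon)$, and its columns for the block form the matrix $-8\epsilon\nu\xi^\top$. The norm constraints of Section 2.1 hold. Showing $u$ produces the outcome distribution $p(s)$, where
$$s=\epsilon\big(1-2\langle u,\xi\rangle\big)\in[-9\epsilon,9\epsilon].$$

**Lemma D.1.** *There is an absolute constant $D_0$ such that the following holds. Let $D=1$ or $D\ge D_0$, let $m=D^2$, and let $\ell\ge1$ be an integer. There is a random block of $m\ell$ rounds, with gap $\kappa\epsilon/2$, on which every strategy has expected regret*

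- *$\gtrsim\min\{\epsilon\ell,\ m\omega/\epsilon^2\}$, if the game is opaque or hard;*
- *$\gtrsim\epsilon\ell$, in any game, if $\ell<n_0/2$.*

*Proof.* First let $D\ge D_0$. Draw $\xi$ from $\mathcal N(0,I/D)$ conditioned on $\|\xi\|\le2$. Divide the block into $m$ epochs of length $\ell$. Epoch $r$ shows a single vector $u_r$ throughout.

**Ideal processes.** Under $\mathbb P_0$, each $u_r$ is a *decoy*. It is a fresh sample from the posterior of $\xi$ given the observed history, drawn conditionally independently of $\xi$. Decoys carry no information, so this posterior is proportional to the prior times the likelihood of the feedback.

The process $\mathbb P_r$ agrees with $\mathbb P_0$ before epoch $r$. It then shows $u_r=\xi$, and shows $0$ in later epochs. The pair formed by $u_r$ and the history before epoch $r$ has the same law under $\mathbb P_0$ and $\mathbb P_r$.

**Enforcing the gap.** Call a decoy *legal* if $\langle u_r,\xi\rangle\le1/4$, so that $s\ge\epsilon/2$. Call the planted vector $\xi$ *legal* if $\|\xi\|^2\ge3/4$, so that $s\le-\epsilon/2$.

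The actual environment follows an ideal process until it would show an illegal vector. From then on it shows $0$ for the rest of the block. It therefore has gap $\kappa\epsilon/2$. Let $\mathcal R_0,\dots,\mathcal R_m$ be the expected regrets in these actual environments. Our random block uses index $0$ with probability $1/2$, and a uniform index in $\{1,\dots,m\}$ otherwise.

**Step 1: decoys remain legal.** The probability of each symbol is a positive affine function of $\xi$. Under $\mathbb P_0$, every posterior density is therefore $e^{-D\|\xi\|^2/2}$ times a log-concave function. By the inequality of Brascamp and Lieb (1976), any such law has covariance $\Sigma\preceq I/D$. The same holds for its exponential tilts. So, with $\bar\xi$ the posterior mean, $\langle u,\xi-\bar\xi\rangle$ is sub-Gaussian with variance proxy $\|u\|^2/D$.

Suppose $u$ is shown and action $a$ returns symbol $y$. The posterior mean then changes by
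$$\frac{-2\epsilon\,(S_a\nu)_y\,\Sigma u}{\mathbb E[(S_ap(s))_y\mid\text{history}]}.$$
This vanishes if $a$ is not informative. Otherwise its norm is at most $8\epsilon/D$, since $|\nu|\le p_0$ and $|s|\le1/2$.

Stop the martingale $\bar\xi$, which starts at $0$, once the number of informative plays reaches $mn_0/2$. Its second moment is at most $mn_0\cdot64\epsilon^2/D^2\le2^{-14}$. By Doob's inequality, its norm stays below $1/16$ with probability at least $63/64$. While this holds, an illegal decoy requires $\langle u_r,\xi-\bar\xi\rangle>1/8$, which has conditional probability at most $e^{-D/512}$.

Let $\mathcal G$ be the event that every epoch starting with fewer than $mn_0/2$ earlier informative plays has a legal decoy. For $D_0$ large enough,
$$\mathbb P_0(\mathcal G^c)\le\tfrac1{64}+D^2e^{-D/512}\le\tfrac1{20},\qquad\mathbb P\big(\|\xi\|^2<\tfrac34\big)\le\tfrac1{20}.\tag{3}$$

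**Step 2: frequent testing is costly.** Suppose that, with $\mathbb P_0$-probability at least $1/4$, the block contains at least $mn_0/2$ informative plays. This is impossible if $\ell<n_0/2$.

By (3), with probability at least $1/5$, that many informative plays occur before any illegal decoy. In an opaque or hard game each costs at least $\kappa\omega/2$, by Lemma A.2(b). Hence $\mathcal R_0\gtrsim m\omega/\epsilon^2$.

**Step 3: infrequent testing misses the planted vector.** Suppose the hypothesis of Step 2 fails. Define two events:

- $A_r$: there are fewer than $mn_0/2$ informative plays before epoch $r$, and fewer than $n_0$ during it.
- $F_r$: at least half of the plays in epoch $r$ belong to $[i]$.

With $\mathbb P_0$-probability at least $3/4$, the block has fewer than $mn_0/2$ informative plays. In that case at least half of the $A_r$ occur. Thus
$$\frac1m\sum_r\mathbb P_0(A_r)\ge\frac38.\tag{4}$$

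For $s,s'\in[-9\epsilon,9\epsilon]$, data processing and the $\chi^2$ bound give
$$\mathrm{KL}\big(S_ap(s)\,\|\,S_ap(s')\big)\le2(s-s')^2\le648\epsilon^2.$$
The divergence is zero if $a$ is not informative.

Fix $u_r$ and the earlier history, and stop epoch $r$ at its $n_0$-th informative play. The stopped transcript determines $A_r\cap F_r$. By the chain rule and Pinsker's inequality, its laws for any two values of $s$ are within total variation $\sqrt{324\,n_0\epsilon^2}\le1/20$. The same bound holds for mixtures over $s$. The variables we fixed have the same law under $\mathbb P_0$ and $\mathbb P_r$, so
$$\mathbb P_r(A_r\cap F_r)\ge\mathbb P_0(A_r\cap F_r)-\tfrac1{20}.$$

A legal planted epoch costs at least $\kappa\epsilon\ell/4$ on $F_r$. A legal decoy epoch costs at least as much on $F_r^c$. Under either process, the probability that $A_r$ occurs and some decoy shown up to epoch $r$ is illegal is at most $\mathbb P_0(\mathcal G^c)$. Using (3),
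$$\mathcal R_r\ge\frac{\kappa\epsilon\ell}4\Big(\mathbb P_0(A_r\cap F_r)-\frac3{20}\Big),\qquad\mathcal R_0\ge\frac{\kappa\epsilon\ell}4\Big(\mathbb P_0(A_r\cap F_r^c)-\frac1{20}\Big).$$
Add these, average over $r$, and apply (4). Since $3/8>1/5$, the block has expected regret $\gtrsim\epsilon\ell$.

**The case $D=1$.** Use one epoch showing $u=1$, with $\xi=0$ under $\mathbb P_0$ and $\xi=1$ under $\mathbb P_1$. Both are legal, and Steps 2 and 3 apply unchanged. $\square$

### D.2 Combining blocks

Set $\epsilon=\max\{2\gamma/\kappa,2\gamma_0\}$. It is small enough when $\gamma\le c$ and $T\ge Cd$, and $\Phi(\epsilon)\asymp\Phi(\max\{\gamma,\gamma_0\})$.

Run $\lfloor(d-1)/D\rfloor$ independent blocks in succession on disjoint private coordinates, and show $0$ in any remaining rounds. Lemma D.1 applies to each block conditionally on the earlier ones.

For a transparent game, take $D=1$ and $\ell=\lfloor n_0/4\rfloor$. This uses at most $d/\epsilon^2\le T$ rounds and forces regret $\gtrsim d/\epsilon=\Phi(\epsilon)$.

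For an opaque or hard game, let
$$D^\star=\min\Big\{d-1,\ \Big(\frac{T\epsilon^3}{2d\omega}\Big)^{1/3}\Big\}\ge1.$$
Take $D=\lfloor D^\star\rfloor$ if this is at least $D_0$, and $D=1$ otherwise. Take $\ell=\lceil D^2\omega/\epsilon^3\rceil$. The blocks use at most $2dD^3\omega/\epsilon^3\le T$ rounds. Since $D\asymp D^\star$, the regret is
$$\gtrsim\frac{dD^\star\omega}{\epsilon^2}\asymp\min\Big\{\frac{d^2\omega}{\epsilon^2},\ \frac{(d^2\omega^2T)^{1/3}}\epsilon\Big\}=\Phi(\epsilon).$$

These bounds are averages over environments with gap $\gamma$, so they bound $R^\star(d,T,\gamma)$ from below. This proves Theorem 4.1. $\square$

## E Proof of Proposition 4.2

Index the coordinates by $0,\dots,d-1$. All contexts have coordinate $0$ equal to $1/2$, and the label mean does not depend on the context. The successive observed labels thus form an i.i.d. sequence, independent of $(Z_t)$.

The *cyclic schedule* runs through the contexts $\frac12(\mathbf e_0\pm\mathbf e_k)$ for $k\ge1$, showing each until action 2 is played on it once. Under this schedule, the design after any given number of labels is deterministic.

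**Too little exploration.** Let the label mean be $-\gamma$, so each play of action 1 costs $\gamma$. Run $n=\lceil\gamma^{-2}\rceil$ cycles. The Gram matrix is then diagonal, with first entry $1+n(d-1)/2$ and other entries $1+n/2$.

Write the ridge coefficient vector as $(\hat\beta_0,b)$. The coordinates of $b$ are independent and centered, with variance $\asymp\gamma^2$ and fourth moment $O(\gamma^4)$. Since $d$ is large, Chebyshev's inequality gives, with probability at least $0.8$,
$$\hat\beta_0/2\ge-2\gamma,\qquad\|b\|^2\gtrsim\gamma^2d.$$
On this event, switch permanently to the context $x=(1/2,\ 3\gamma b/\|b\|^2)$. It has norm at most one. Its estimate satisfies $\hat\delta\ge\gamma$, and its squared width satisfies $w^2\le C_1\gamma^2/d$ for an absolute constant $C_1$.

After $j$ further labels with sum $\Sigma_j$, the estimate at $x$ is $(\hat\delta+w^2\Sigma_j)/(1+jw^2)$. Put $J=\lfloor d/(4C_1\gamma^2)\rfloor$. By Kolmogorov's inequality, with probability at least $0.9$, we have $\Sigma_j\ge-2\gamma J$ for all $j\le J$. For these $j$ the estimate is at least $0.4\gamma$. Playing action 2 then requires $Z_t\ge c_1\sqrt d$, where $c_1=0.4/\sqrt{C_1}$.

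Let $q=\mathbb P(Z_t\ge c_1\sqrt d)$ and suppose $q\le1/8$. Set $T'=\lfloor\min\{T/2,J/(4q)\}\rfloor$. By Markov's inequality, with probability at least $3/4$, at most $\min\{J,T'/2\}$ of the first $T'$ multipliers after the switch reach $c_1\sqrt d$.

If the switch occurs by round $T/2$, these events force regret at least $\gamma T'/2$. If the cycles last longer, action 1 is played $\gtrsim T$ times, because the cycles contain at most $2dn\le T/4$ labels. Hence
$$\mathbb E[R_T]\gtrsim\min\{\gamma T,\ d/(\gamma q)\}\qquad\text{if }q\le1/8.\tag{5}$$

**Too much exploration.** Let the label mean be $+\gamma$, and follow the cyclic schedule throughout. The ridge bias at a context is at most its width. By Hoeffding's inequality and a union bound over the number of labels, with probability at least $1/2$,
$$\hat\delta_t\le\gamma+C_2\sqrt{\log T}\,w_{2,t}$$
whenever at most $T$ labels have been collected. This event depends only on the label sequence.

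After $j$ labels, a context on coordinate $k$ has
$$w_{2,t}^2\ge\frac{1/4}{G_{2,t}[k,k]}\ge\frac1{6+j/(d-1)}.$$
Choose a small absolute constant $c_2$, and recall that $d\ge C\log T$. On the event above, $\hat\delta_t\le c_1\sqrt d\,w_{2,t}$ as long as $j\le c_2d^2/\gamma^2$. Until then, each multiplier reaching $c_1\sqrt d$ causes a play of action 2, at cost $\gamma$. The number of such multipliers is binomial with mean $qT$, so
$$\mathbb E[R_T]\gtrsim\min\{\gamma qT,\ d^2/\gamma\}.\tag{6}$$

**Conclusion.** Let $q_0=\sqrt{d/(\gamma^2T)}$, which is at most $1/8$ for large $C$. Use (5) if $q<q_0$ and (6) otherwise. This gives the first claim. If $Z_t$ is constant, then $q\in\{0,1\}$, and the same two bounds give the second. $\square$
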